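# The EM Gibbsian Algorithm and the Phase Transition of the Hidden Ising Field.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the phase transition of a hidden field affects the stability of the EM Gibbsian algorithm. For the planar Ising field under strong unknown noise, we prove that the true parameter is attracting just above the critical temperature and is a saddle just below it. In the low temperature limit, we find the exact noise level at which stability is lost.

## 1 Introduction.

Chalmond's EM Gibbsian (EMG) algorithm [3] estimates the parameters of a hidden Markov field by using the pseudo likelihood in the maximization step of EM. Younes [19] showed, under Dobrushin's condition, that its local behaviour is governed by a matrix $W_1^{-1}W_2$. He simulated this matrix for a planar Ising field in Gaussian noise, in the ordered phase with boundary condition $+1$. The largest eigenvalue was always below 1, but reached 0.99 when the two classes were hard to distinguish.

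We ask whether it matters on which side of the critical point $\beta_c$ such an experiment is made. For exact EM it does not, since the eigenvalues lie in $[0,1)$ whenever the Fisher information is nonsingular [4]. For EMG, with the noise estimated together with the inverse temperature $\beta$, it does.

- When the contrast between the classes is weak, stability is decided by the sign of one function $\kappa(\beta)$, which is the same for Gaussian noise and for noise on any finite alphabet (theorem 1).
- The product $(\beta_c-\beta)\kappa(\beta)$ has a positive limit at $\beta_c$. The true parameter thus changes from attracting to a saddle at Onsager's point (theorem 2).
- For a fixed noise on a finite alphabet and large $\beta$, the true parameter is attracting or a saddle according to whether the $\chi^2$ divergence between the two classes is above or below $(\sqrt{673}-17)/16$ (theorem 3).

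The Fisher information is nonsingular in all these cases. We also determine the sign of $\kappa$ for small and for large $\beta$, but not in the two intermediate ranges.

The closest earlier work is [19]. Related algorithms are proposed in [14] and [2] and reviewed in [15], and convergence of a variational variant is proved in [6]. Likelihood based learning of noisy Ising fields is studied by physical methods in [8] and [16]. We know of no earlier result that relates the stability of EMG to the phase of the hidden field.

Section 2 gives the notations. Section 3 linearizes the algorithm at every $\beta\ne\beta_c$, without Dobrushin's condition. The theorems are proved in sections 4 and 5 and discussed in section 6.

## 2 Model.

Let $D$ be a square increasing to $\mathbf Z^2$, and write $|t|$ for the sup norm. The hidden field $x\in\{-1,1\}^D$, extended by $+1$ outside $D$, has law proportional to $\exp(\beta\sum_{\langle st\rangle}x_sx_t)$. Here $\beta>0$ is the opposite of the parameter of [19], and $\sinh2\beta_c=1$. The infinite volume limit is denoted $\pi_\beta$. We put
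$$n_s=\frac{1-x_s}2,\qquad v_s=\sum_{t\sim s}x_t,\qquad \psi(v)=\frac v{\cosh^2\beta v}.$$

Given $x$, the observations $y_s$ are independent, with density $p_+$ or $p_-$ according to the sign of $x_s$. We consider three families of noise.

- (F) $p_+$ and $p_-$ are arbitrary positive probabilities on a finite set, as in [3].
- (G1) They are Gaussian, with unknown means and a common unknown variance.
- (G2) They are Gaussian, with unknown means and unknown variances.

The last two are simulated in [19]. Let $\lambda$ be the natural parameter of the noise and $\theta=(\beta,\lambda)$. The log pseudo likelihood
$$\mathcal P(\theta)=\sum_{s\in D}\big[\beta x_sv_s-\log(2\cosh\beta v_s)+\log p_{x_s}(y_s)\big]$$
is concave. Put $\phi(\theta_1,\theta_2)=E_{\theta_1}[\mathcal P'(\theta_2)\mid y]$. With exact conditional expectations, the algorithm iterates the map $\eta$ defined by $\phi(\theta,\eta(\theta))=0$. At the true parameter $\theta_*$, let
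$$W_1=-\lim\frac{\partial_2\phi(\theta_*,\theta_*)}{|D|},\qquad W_2=\lim\frac{\partial_1\phi(\theta_*,\theta_*)}{|D|}.$$
We call $\theta_*$ *attracting* if all eigenvalues of $W_1^{-1}W_2$ have modulus less than 1. We call it a *saddle* if one eigenvalue is real and larger than 1 and the others have modulus less than 1.

We use the FKG and GHS inequalities and the convergent high and low temperature expansions (see [7]). We also need the exact expression of $C(t)=\mathrm{cov}_{\pi_\beta}(x_0,x_t)$. For $\beta\neq\beta_c$, define $w$, $\mu>0$ and $\zeta$ by
$$w=\sinh2\beta+\frac1{\sinh2\beta}=2+2\mu^2,\qquad \zeta=|1-(\sinh2\beta)^{-4}|^{1/4}.$$
Define $\gamma(\omega)>0$ by $\cosh\gamma=w-\cos\omega$, that is $\sinh^2(\gamma/2)=\mu^2+\sin^2(\omega/2)$. For $\omega_1,\dots,\omega_n\in[-\pi,\pi]$, put $\gamma_i=\gamma(\omega_i)$, $\Gamma=\sum\gamma_i$, $\Omega=\sum\omega_i$ and
$$F=\frac1{n!}\prod_i\frac1{2\pi\sinh\gamma_i}\prod_{i<j}h_{ij}^2,\qquad h_{ij}=\frac{\sin\frac12(\omega_i-\omega_j)}{\sinh\frac12(\gamma_i+\gamma_j)}.$$
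The form factor expansion ([17], [13], [18]; see [1] and [12, §3.1] for these variables) states that, for $N\ge0$,
$$C(M,N)=\zeta\int F\,e^{-N\Gamma}\cos M\Omega. \tag{1}$$
Here $\int$ means integration in the $\omega_i$, followed by summation over odd $n$ if $\beta<\beta_c$ and over even $n\ge2$ if $\beta>\beta_c$. The squared magnetization is $0$ in the first case and $\zeta$ in the second.

Since $\sinh$ is superadditive on $\mathbf R_+$ and $|\sin|$ is subadditive,
$$|h_{ij}|\le1,\qquad |\sin(\Omega/2)|\le\sinh(\Gamma/2). \tag{2}$$
Hence (1) can be differentiated term by term, and $C'=\partial C/\partial\beta$ decays exponentially. With $\gamma_0=\gamma(0)$, (1) also gives
$$0\le C(t)\le e^{-\gamma_0|t|}. \tag{3}$$
The letter $K$ denotes constants that may change from line to line.

## 3 Linearization of the algorithm.

In this section $\beta\neq\beta_c$.

### 3.1 Conditional covariances.

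Let $E^B$ and $\mathrm{cov}^B$ denote conditioning on $(y_s,s\in B)$. The following lemma holds in $D$ and in $\mathbf Z^2$. Its proof combines a device of Lebowitz [9] with a use of FKG similar to the one made for Gaussian observations in [5].

**Lemma 1** *Let $f$ and $g$ be functions of $x_A$ and $x_{A'}$, bounded by 1, with $A,A'$ finite. Let $\Lambda\supset A$ be finite, with outer boundary $\partial\Lambda$. Then*
$$E|\mathrm{cov}^B(f,g)|\le\sum_{s\in A,\,t\in A'}C(s-t),\qquad \|E^Bf-E^{B\cap\Lambda}f\|_2^2\le4\sum_{s\in A,\,t\in\partial\Lambda}C(s-t).$$

We work in $D$; the other case follows by letting $D$, then $B$, increase. Given $y_B$, the field is an Ising field with external fields $H_s=\frac12\log(p_+/p_-)(y_s)$ on $B$. The functions $\sum_Ax_s\pm f$ and $\sum_{A'}x_t\pm g$ are increasing, so FKG gives
$$|\mathrm{cov}^B(f,g)|\le\sum_{s\in A,\,t\in A'}\mathrm{cov}^B(x_s,x_t). \tag{4}$$

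The variable $H_s$ is stochastically larger given $x_s=1$ than given $x_s=-1$. The family $H$ can therefore be realized as an increasing function of $x$ and of independent uniform variables, and so it is positively associated. Since $E^Bx_s$ increases with $H$, we get $\mathrm{cov}(E^Bx_s,E^Bx_t)\ge0$. Consequently
$$E\,\mathrm{cov}^B(x_s,x_t)\le\mathrm{cov}(x_s,x_t)\le C(s-t),$$
the last step by GHS. This proves the first bound.

For the second, let $\bar f=E[f\mid x_{\Lambda^c},y_B]$. It depends only on $x_{\partial\Lambda}$ and $y_{B\cap\Lambda}$, and is unchanged if $B$ is replaced by $B\cap\Lambda$. We have $\|\bar f-E^Bf\|_2^2=E\,\mathrm{cov}^B(f,\bar f)$, which we bound by (4). We do the same for $B\cap\Lambda$ and use the triangle inequality. $\diamond$

### 3.2 The matrices $W_1$ and $W_2$.

We consider three kinds of local terms $f_t$:
$$U_t=v_t(x_t-\tanh\beta v_t),\qquad S_t=\tfrac12x_tv_t,\qquad g_t=\partial_\lambda\log p_{x_t}(y_t).$$
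Let $\prec$ be the lexicographic order. In infinite volume, define the centered variables
$$d_f=\sum_t\big(E[f_t\mid y_s,\,s\preceq0]-E[f_t\mid y_s,\,s\prec0]\big).$$
Let $d_f^R$ be the same sum with conditioning sets $B_R\cup\{0\}$ and $B_R$, where $B_R=\{s\prec0,\ |s|\le R\}$. For $R\ge4$,
$$\|d_f-d_f^R\|_2\le Ke^{-\gamma_0R/20}, \tag{5}$$
uniformly when $\gamma_0$ is bounded below and $\lambda$ stays in a compact set.

Indeed, for $|t|\le R/2$ we apply lemma 1 and (3) with $\Lambda=[-R,R]^2$. For $|t|>R/2$ we use the square of center $t$ and radius $|t|-1$. It excludes 0, so the term of index $t$ is exponentially small in both sums. As for $g_t$, note that $E^Bg_t=0$ if $t\notin B$. Otherwise $E^Bg_t$ is affine in $E^Bn_t$, with coefficients that depend on $y_t$ and have all moments, so Hölder's inequality applies.

To compute $d_f^R$, put $\ell=p_-/p_+-1$, $\ell_A=\prod_{t\in A}\ell(y_t)$, $n_A=\prod_{t\in A}n_t$, $m_A=En_A$ and $\rho=En_0$. The density of $y_B$ is $Z(B)\prod_Bp_+(y_t)$, where $Z(B)=\sum_{A\subset B}m_A\ell_A$. Bayes' formula gives
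$$d_f^R=\partial_f\mathcal L_R,\qquad \mathcal L_R=\log p_+(y_0)+\log Z(B_R\cup\{0\})-\log Z(B_R). \tag{6}$$
Here $\partial_g=\partial_\lambda$, while $\partial_U$ and $\partial_S$ act by the chain rule through $\partial_fm_A=\sum_t\mathrm{cov}(f_t,n_A)$. By lemma 1 with $B=\emptyset$, these sums are $O(|A|)$ and converge uniformly in the volume, locally uniformly in $\beta$. Thus
$$\partial_Sm_A=\frac{\partial m_A}{\partial\beta},\qquad \partial_Um_A=-\frac12\sum_{s\in A}E[\psi(v_s)\,n_{A\setminus s}]. \tag{7}$$
The second formula follows by conditioning on all spins but $x_s$.

**Proposition 1** *a) The limits $W_1,W_2$ exist in probability. The matrix $W_1$ is positive definite and block diagonal, with blocks $w_1=E[v_0\psi(v_0)]$ and $E[g_0g_0^T]$. Moreover*
$$W_1-W_2=E\left[\binom{d_U}{d_g}\binom{d_S}{d_g}^{T}\right]. \tag{8}$$
*With $d_S$ in place of $d_U$, the right-hand side is the Fisher information per site of the observations.*

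*b) Assume (8) is invertible, and let $\mathcal V_D$ be the ball of center $\theta_*$ and radius $|D|^{-1/2}\log|D|$. With probability tending to 1, $\eta$ is defined on $\mathcal V_D$ and has exactly one fixed point there. Moreover $\sup_{\mathcal V_D}\|\eta'-W_1^{-1}W_2\|\to0$ in probability.*

Our terms "attracting" and "saddle" therefore describe an actual fixed point of the algorithm on large images.

To prove a), let $\mathbf U=\mathcal P'(\theta_*)$ and let $\mathbf S$ be the score of the complete data. Then $\partial_1\phi=\mathrm{cov}^D(\mathbf U,\mathbf S)$ and $\partial_2\phi=E^D\mathcal P''$. By lemma 1, after division by $|D|$, both are approximated in $L^1$ by spatial averages of local functions of $y$, uniformly in $D$. The variances of these averages tend to 0, by lemma 1 with $B=\emptyset$. Their means converge, because local laws converge away from the boundary. So the limits exist, and $W_1$ is as stated.

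Differentiating $E_\theta\mathcal P'(\theta)=0$ gives $-E\mathcal P''=\mathrm{cov}(\mathbf U,\mathbf S)$. Hence
$$W_1-W_2=\lim|D|^{-1}\mathrm{cov}(E^D\mathbf U,E^D\mathbf S).$$
Reveal the observations in lexicographic order. The martingale increments are orthogonal, and the argument for (5) approximates them by local functions uniformly in $D$. This gives (8), and the Fisher information is treated in the same way.

To prove b), put $l=\log|D|$. In the Gaussian case we restrict to $\max|y_s|\le l$, which has probability tending to 1. For $\theta\in\mathcal V_D$, consider the event
$$\mathrm{cov}_\theta^D(x_s,x_t)\le|D|^{-5}\quad\text{whenever }|s-t|\ge l^3. \tag{9}$$
By lemma 1 and (3), it fails with $P_\theta$-probability at most $e^{-l^3/K}$.

The logarithm of the Ising partition function has second derivative $O(|D|)$ near the true $\beta$, again by lemma 1. The complete likelihood ratio therefore satisfies
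$$E_\theta(dP_{\theta_*}/dP_\theta)^2\le e^{K|D||\theta-\theta_*|^2}\le e^{Kl^2}.$$
By Cauchy–Schwarz, (9) also fails with $P_{\theta_*}$-probability at most $e^{-l^3/K}$. We take a union bound over a grid of mesh $|D|^{-8}$. The covariances in (9) have derivatives $O(|D|l^2)$ in $\theta$. So, with probability tending to 1, (9) holds on all of $\mathcal V_D$ up to a factor 2.

The second derivatives of $\phi$ are sums of conditional cumulants of order at most 3 of local functions. By (4) and (9), they are $O(|D|l^K)$ for $\theta_1\in\mathcal V_D$ and $\theta_2$ near $\theta_*$. The two first derivatives of $\phi/|D|$ thus tend to $W_2$ and $-W_1$, uniformly for $\theta_1\in\mathcal V_D$ and $\theta_2$ in any ball shrinking to $\theta_*$. Finally, $\phi(\theta_*,\theta_*)=E^D\mathbf U$ is centered with variance $O(|D|)$. We conclude by the inverse mapping theorem, applied to $\phi(\theta_1,\cdot)$ and to $\theta\mapsto\phi(\theta,\theta)$. $\diamond$

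### 3.3 A scalar criterion.

Let $\mathcal N$ be the span in $L^2$ of the coordinates of $d_g$. Let $\varepsilon$ be the covariance of the components of $d_U$ and $d_S$ orthogonal to $\mathcal N$.

For the next lemma, we rescale $\beta$ and change $\lambda$ linearly so that $W_1=I$. This divides $d_U$ and $d_S$ by $\sqrt{w_1}$, and preserves the sign of $\varepsilon$. We write $J\xi=\xi^Td_g$. Then $\|J\|\le1$, because the noise block of $W_2$ is a limit of covariance matrices. When $J$ is injective, let $Ja$ and $Jb$ be the projections of $d_U$ and $d_S$ on $\mathcal N$.

**Lemma 2** *Consider a sequence of models for which, in these coordinates, $J$ is injective, $\|d_U\|_2+\|d_S\|_2\to0$, and $b-ra\to0$ for some constant $r>0$. Then, far enough in the sequence, $\theta_*$ is attracting if $\varepsilon>0$ and is a saddle if $\varepsilon<0$.*

Replacing $(d_U,d_S)$ by $(\sqrt r\,d_U,d_S/\sqrt r)$ conjugates the matrix (8), so we may assume $r=1$. This matrix factors as $PH$, where
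$$P=\begin{pmatrix}1&(a-b)^T\\0&I\end{pmatrix}=I+o(1)$$
and $H$ is the symmetric matrix of the form $(\xi_1,\xi')\mapsto\varepsilon\xi_1^2+\|J(\xi_1b+\xi')\|_2^2$. If $\varepsilon\ne0$, then $H$ is invertible and $\|H\|\le1+o(1)$. It has no negative eigenvalue if $\varepsilon>0$, and one if $\varepsilon<0$.

Let $PH\xi=z\xi$, with $\xi$ a complex unit vector. Then $z\neq0$ and
$$\frac1z=\frac{\xi^*P^{-1}\xi}{\xi^*H\xi}=\frac{1+o(1)}{\xi^*H\xi}. \tag{10}$$
So either $\mathrm{Re}\,z<0$, or $\mathrm{Re}(1/z)>1/2$, which means $|1-z|<1$. This remains true as $P$ moves along the segment to $I$, so no eigenvalue crosses the imaginary axis. The number of $z$ with negative real part is therefore 0 or 1, as for $H$, and a single such $z$ is real. The eigenvalues of $W_1^{-1}W_2$ are the numbers $1-z$. $\diamond$

## 4 Weak contrast.

### 4.1 Reduction to the correlation function.

We say that the true noise has *contrast* $\delta$ in the following situations.

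- In (G1) and (G2), $p_+=N(0,1)$ and $p_-=N(\delta,1)$, up to an affine change of $y$. We then put $e(y)=y$.
- In (F), $p_-=p_+(1+\delta e)$, where $p_+$ and $e$ are fixed, and $e$ has mean 0 and variance 1 under $p_+$.

Let $\Delta C(t)=\sum_{s\sim t}C(s)-4C(t)$ and $\langle f,g\rangle=\sum_{t\ne0}f(t)g(t)$. Let $\Pi$ be the projection orthogonal to $C$ for this scalar product, and define
$$\kappa(\beta)=-\langle\Delta C,\Pi C'\rangle=\langle\Delta C,C\rangle\frac{\langle C,C'\rangle}{\langle C,C\rangle}-\langle\Delta C,C'\rangle. \tag{11}$$

**Theorem 1** *Let $\beta\ne\beta_c$ and $\kappa(\beta)\ne0$. In each of the three models, for all small enough $\delta>0$, the Fisher information is nonsingular, and $\theta_*$ is attracting if $\kappa(\beta)>0$ and a saddle if $\kappa(\beta)<0$.*

Take $R=\lceil\log^2\delta\rceil$, so that the error (5) is smaller than any power of $\delta$. Write $O^*(\delta^k)$ for a variable of $L^2$ norm $O(\delta^k|\log\delta|^K)$. For a function $T$ of one observation, write $T_t=T(y_t)$. With $c_t=C(t)/4$, Taylor's formula in the variables $\ell_t$ gives
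$$\mathcal L_R=\log p_+(y_0)+\log(1+\rho\ell_0)+\ell_0\sum_{t\in B_R}c_t\ell_t+\mathcal R, \tag{12}$$
where $\mathcal R$ is of third order.

To control $\mathcal R$, note that $\sum|\ell_t|=O(\delta R^2)$ in every $L^p$, and that $m_A\le1$ and $\partial_fm_A=O(|A|)$. Moreover $\prod(1+|\ell_t|)$ and $1/Z$, along the segment from 0 to $\ell$, are at most $\exp(K\delta\sum(1+|e_t|))$, which is bounded in every $L^p$. Therefore $\partial_U\mathcal R$ and $\partial_S\mathcal R$ are $O^*(\delta^3)$, and $\partial_\lambda\mathcal R=O^*(\delta^2)$. Since the $d_f$ are centered, we compute modulo constants and use the covariance as scalar product.

*The space $\mathcal N$.* Let $\mathcal T$ be the space of $p_+$-centered sufficient statistics. It consists of all centered functions in (F), and is spanned by $y$ and $y^2-1$ in the Gaussian models. It always contains $e$ and $e^2-1$.

The variations of $\lambda$ are spanned by two kinds of exponential tilts. The first tilts both $p_+$ and $p_-$ by some $T\in\mathcal T$. The second tilts $p_-$ alone by some $T\in\mathcal T'$, where $\mathcal T'=\mathbf Re$ in (G1) and $\mathcal T'=\mathcal T$ otherwise. The corresponding variations of $\ell$ are $-(1+\ell)E_{p_+}[T\ell]$ and $(1+\ell)(T-E_{p_+}[T\ell])$. By (12), the corresponding elements of $\mathcal N$ are
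$$d^1_T=T_0+O^*(\delta^2),\qquad d^2_T=\rho T_0+\delta\Psi(T)+O^*(\delta^2),$$
where
$$\Psi(T)=\rho(1-\rho)T_0e_0+\sum_{t\prec0}c_t(T_0e_t+e_0T_t).$$

Thus $\mathcal N$ is spanned by the $d^1_T$ and the $(d^2_T-\rho d^1_T)/\delta$. As $\delta\to0$, their covariances tend to those of the $T_0$ and the $\Psi(T)$ under the product law of $p_+$. If $T'_0+\Psi(T)$ is constant under that law, its two-site terms give $T\otimes e+e\otimes T=0$, so $T=0$ and then $T'=0$. The limiting Gram matrix is therefore nonsingular. Hence $J$ is injective for small $\delta$, and projections on $\mathcal N$ pass to the limit.

*The residuals.* Let $f=U$ or $S$. The one-site term $(\partial_f\rho)\,\ell_0/(1+\rho\ell_0)$ equals $T^f_0+O(\delta^3)$ modulo constants, for some $T^f\in\mathcal T$ of size $O(\delta)$. Hence
$$d_f-d^1_{T^f}=\delta^2e_0\sum_{t\prec0}(\partial_fc_t)\,e_t+O^*(\delta^3). \tag{13}$$
It follows that $d_U$, $d_S$, $a$ and $b$ are $O(\delta)$. Since $W_1$ has a positive definite limit, lemma 2 applies.

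Under the product law, the variables $e_0e_t$, $t\prec0$, are orthonormal. They are orthogonal to every $T_0$, and to $\Psi(T)$ when $T\perp e$. Also $\Psi(e)=2e_0\sum c_te_t$, up to a constant and an element $T_0$. In the limit, removing from (13) its projection on $\mathcal N$ thus amounts to applying $\Pi$ to $\partial_fc$. We obtain
$$\delta^{-4}\varepsilon\longrightarrow\tfrac1{32}\langle\partial_UC,\Pi C'\rangle.$$
Since $\kappa\ne0$ implies $\Pi C'\ne0$, we also get $d_S\notin\mathcal N$. So the Fisher information is nonsingular.

*Computation of $\partial_UC$.* By (7), $\partial_UC(t)=2\,\mathrm{cov}(\psi(v_0),x_t)$ for $t\neq0$. Odd functions on $\{0,\pm2,\pm4\}$ form a plane, so on this set
$$\psi(v)=\alpha_1\tanh\beta v-\alpha_2v. \tag{14}$$
For $v>0$, the ratio $\psi(v)/\tanh\beta v=2v/\sinh2\beta v$ decreases, while $v/\tanh\beta v$ increases. Hence $\alpha_2>0$.

Since $\tanh\beta v_0$ is the conditional mean of $x_0$, we have $\mathrm{cov}(\tanh\beta v_0,x_t)=C(t)$ for $t\ne0$. Off the origin, this gives
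$$\partial_UC=2(\alpha_1-4\alpha_2)C-2\alpha_2\Delta C.$$
Therefore $\varepsilon\sim\alpha_2\kappa(\beta)\delta^4/16$. $\diamond$

### 4.2 The sign of $\kappa$.

Let $C_c$ be the function $C$ at $\beta_c$.

**Theorem 2** *a) As $\beta\to\beta_c$ from either side,*
$$(\beta_c-\beta)\,\kappa(\beta)\longrightarrow\tfrac34\langle\Delta C_c,C_c\rangle\in(0,\infty).$$

*b) As $\beta\to0$, $\kappa(\beta)\sim80\beta^{10}$. As $\beta\to\infty$, $\kappa(\beta)\sim-768e^{-28\beta}$.*

*Consequently there is $\tau>0$ with the following property. For small enough contrast, depending on $\beta$, the true parameter is attracting if $\beta\in(0,\tau)\cup(\beta_c-\tau,\beta_c)$, and is a saddle if $\beta\in(\beta_c,\beta_c+\tau)\cup(1/\tau,\infty)$.*

To prove a), we stay on one side of $\beta_c$ and use the operator $\Theta=-\mu\,\partial/\partial\mu$. We have $\Theta\beta\sim\beta_c-\beta$ and $\Theta\log\zeta\to-1/4$. Put $\hat C=C/\zeta$ and $G(t)=E\,x_0x_t$.

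We use these classical facts (see [11]): $C\to C_c$ pointwise, $C_c$ vanishes at infinity, $G'(1,0)=O(|\log\mu|)$, and
$$C_c(1,0)=1/\sqrt2,\qquad C_c(1,1)=2/\pi,\qquad C_c(2,0)=1-4/\pi^2.$$

i) *The family $\Delta C$ converges in $\ell^1$.* For $N\ge1$, (1) gives
$$\Delta C(M,N)=\zeta\int\big(4\sinh^2\tfrac\Gamma2-4\sin^2\tfrac\Omega2\big)F\,e^{-N\Gamma}\cos M\Omega. \tag{15}$$
By (2), the bracket lies between 0 and $4\sinh^2(\Gamma/2)$. There are $8N$ sites with $|t|=N$, and
$$\sum_{N>2R}4N\sinh^2\tfrac\Gamma2\;e^{-N\Gamma}=e^{-2R\Gamma}\big(1+2R(1-e^{-\Gamma})\big)\le2e^{-R\Gamma}.$$
Using the lattice symmetries, we get $\sum_{|t|>2R}|\Delta C(t)|\le16\,C(0,R)$. The right-hand side tends to $16\,C_c(0,R)$, which is small for large $R$. Thus $\Delta C\to\Delta C_c$ in $\ell^1$.

ii) *The limit $\langle\Delta C_c,C_c\rangle$ is positive.* By (1) and (15), for $N\ne0$, the sequences $C(\cdot,N)$ and $\Delta C(\cdot,N)$ are summable and positive definite. By Parseval's formula, each such row contributes a nonnegative amount to $\langle\Delta C,C\rangle$. On the remaining row, $\Delta C(M,0)=\Delta C(0,M)\ge0$ for $M\ne0$. Keeping only the sites $(\pm1,0)$ and passing to the limit,
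$$\langle\Delta C_c,C_c\rangle\ge\sqrt2\,\Big(2+\frac4\pi-\frac4{\pi^2}-2\sqrt2\Big)>0.05.$$

iii) *We have $\langle\Delta C,\Theta C\rangle\to0$.* By i), it is enough to show that $\Theta C$ is uniformly bounded and tends to 0 pointwise.

The definition of $\gamma$ gives $0\le-\Theta\gamma\le2\tanh(\gamma/2)\le\gamma$. Hence $\Theta F\ge0$ and $0\le\Theta e^{-N\Gamma}\le N\Gamma e^{-N\Gamma}\le1$. By (1),
$$|\Theta\hat C(t)|\le\int\Theta F+\int F=\Theta\hat C(0)+\hat C(0).$$
Since $\hat C(0)$ equals $1/\zeta$ or $1/\zeta-1$, we obtain $|\Theta C(t)|\le1+2|\Theta\log\zeta|$, which is bounded.

For the pointwise limit, we use the inequality of Lebowitz [10]. If $X$ and $Y$ are products of spins and $\beta\ge\beta'$, then
$$\big|E_\beta[XY]\,E_{\beta'}X-E_\beta X\,E_{\beta'}[XY]\big|\le E_\beta Y-E_{\beta'}Y.$$
Take $X=x_0x_t$ and $Y=x_tx_s$ with $s\sim t$, and let $\beta'\to\beta$. This gives $|G'(s)G(t)-G'(t)G(s)|\le G'(1,0)$. By induction along a path, $G'(t)=O(|\log\mu|)$ for each fixed $t$, so $\Theta G(t)\to0$. Finally $C$ equals $G$ or $G-\zeta$, and $\Theta\zeta\to0$.

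iv) *We have $\langle C,\Theta C\rangle/\langle C,C\rangle\to3/4$.* Let $\Sigma(w)=\sum_{t\in\mathbf Z^2}\hat C(t)^2$. We first find an equivalent of $\Sigma$, and then show that it can be differentiated.

The first step is the usual scaling limit ([17], [13]). Substitute $\omega=\pi\mu k$ in (1). For $\mu\le1$, both $\gamma$ and $\frac12\sinh\gamma$ are at least $\sinh(\gamma/2)\ge\mu\sqrt{1+k^2}$. Hence
$$\frac{e^{-N\gamma}\,d\omega}{2\pi\sinh\gamma}\le\frac{e^{-\mu N\sqrt{1+k^2}}\,dk}{4\sqrt{1+k^2}}.$$
The right-hand side has total mass $\frac12K_0(\mu N)$, where $K_0$ is the Bessel function.

By (2) and dominated convergence, $\hat C(t)$ has a limit $f(z)$ when $\mu t\to z$ with $z_2\ne0$. The function $f$ is continuous there, and is positive when $z_1=0$. Moreover
$$0\le\hat C(t)\le e^{K_0(\mu|t|)/2}-1.$$
As a function of $r=\mu|t|$, this bound is $O(r^{-1/2})$ at 0 and exponentially small at infinity, so it is square integrable on the plane. The origin contributes $O(\mu^{-1/2})$ to $\Sigma$. Therefore $\mu^2\Sigma\to\int f^2\in(0,\infty)$, that is $\Sigma(w)\sim\Sigma_0/(w-2)$ with $\Sigma_0>0$.

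Next, $\Sigma$ is convex in $w$. Indeed $\gamma$ is concave in $w$, and $\log\sinh$ is concave and increasing, so $Fe^{-N\Gamma}$ is log-convex in $w$. Let $P_r\ge0$ be the Poisson kernel, $0<r<1$. Then
$$\sum_Mr^{|M|}\hat C(M,N)^2=\iint F\tilde F\,e^{-N(\Gamma+\tilde\Gamma)}\,\frac{P_r(\Omega-\tilde\Omega)+P_r(\Omega+\tilde\Omega)}2,$$
which is convex in $w$. We let $r\to1$ and sum over the rows.

The derivative of a convex function lies between the slopes of its chords on each side. Applying this at the points $2+(1\pm h)(w-2)$, with $h$ arbitrarily small, gives $d\Sigma/dw\sim-\Sigma_0/(w-2)^2$. Thus $\Theta\log\Sigma\to2$. Removing the origin changes $\Sigma$ and $\Theta\Sigma$ by $O(\mu^{-1/2})$ only. Multiplying by $\zeta^2$, we get $\Theta\log\langle C,C\rangle\to3/2$, which is iv).

Multiplying (11) by $\Theta\beta$ and using i)–iv) proves a).

To prove b), note that $\kappa=-\langle Q,\Pi C'\rangle$ whenever $Q-\Delta C$ is a multiple of $C$.

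*Small $\beta$.* In the high temperature expansion, $C$ has leading terms $\beta$, $2\beta^2$, $\beta^2$ at $(1,0)$, $(1,1)$, $(2,0)$ and their images by symmetry. The other nonzero sites contribute $O(\beta^3)$ in $\ell^1$. Hence
$$\frac{\langle C,C'\rangle}{\langle C,C\rangle}-\frac{C'(1,0)}{C(1,0)}\sim5\beta.$$
So $\Pi C'(1,0)\sim-5\beta^2$, and $\Pi C'=O(\beta)$ uniformly.

Take $Q=\Delta C-4\mu^2C$. Put $z=1/(2w)$, so that $z\sim\beta$ and $\zeta\sim1/(2z)$. The function $Q$ is given by (15) with the bracket $2\cosh\Gamma+2\cos\Omega-2w$, which vanishes for $n=1$. The term of order $n$ is at most $\zeta(Kz)^{n^2+n(|t|-1)}$. Therefore $\sum_{|t|\ge2}|Q(t)|=O(z^{11})$, and only $n=3$ matters when $|t|=1$.

Now $e^{-\gamma}/z$ is analytic in $(z,z\cos\omega)$, with value 1 at the origin. For $n=3$ and $N=1$, the integrand with respect to $\prod d\omega_i/2\pi$ is thus
$$\zeta\,\frac{2^9z^9}6\,\Big(1+\sum_{j\ge1}z^jq_j\Big)\cos M\Omega\,\prod_{i<k}\sin^2\frac{\omega_i-\omega_k}2,$$
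where $q_j$ is a trigonometric polynomial of total degree at most $j$. The last product has mean $6/64$, so $Q(0,1)\sim4z^8$. This product is invariant under a common shift of the $\omega_i$, under which $\cos\Omega$ has frequency 3. For $M=1$ the terms with $j<3$ therefore integrate to 0, and $Q(1,1)=O(z^{11})$. We conclude that $\kappa\sim4\cdot4\beta^8\cdot5\beta^2$.

*Large $\beta$.* With $u=e^{-4\beta}$, the function $C$ is a convergent power series in $u$ with values in $\ell^1$. Its leading terms at $0$, $(1,0)$, $(1,1)$, $(2,0)$ are $4u^2$, $4u^3$, $12u^4$, $4u^4$, and up to symmetry the rest is $O(u^5)$. (The enumeration is recalled in section 5.)

Take $Q=\Delta C-C/u$. At the four diagonal neighbours, $Q\sim-4u^3$ and $\Pi C'\sim-48u^4$. At the nearest neighbours, $Q=O(u^3)$ and $\Pi C'=O(u^5)$. At the other nonzero sites, both are $O(u^4)$ in $\ell^1$. Hence $\kappa\sim-768u^7$. $\diamond$

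## 5 Low temperature with a fixed noise.

The instability does not require the contrast to tend to 0.

**Theorem 3** *In model (F), fix the true $p_+\ne p_-$ and put*
$$\chi=\sum_y\frac{(p_-(y)-p_+(y))^2}{p_+(y)},\qquad \chi_c=\frac{\sqrt{673}-17}{16}=0.5588\ldots$$
*For all large enough $\beta$, the Fisher information is nonsingular, and $\theta_*$ is attracting if $\chi>\chi_c$ and a saddle if $\chi<\chi_c$.*

For example, suppose each spin is flipped with probability $p<1/2$, and the two error probabilities are estimated separately. Then $\chi=(1-2p)^2/(p(1-p))$, and the threshold is $p=0.3249\ldots$

Let $u=e^{-4\beta}$. Since $e^{-\gamma_0}\sim\sqrt u$, we can fix $R$ so that the error (5) is $O(u^5)$.

In the low temperature expansion, a set of minus spins with boundary length $2j$ has weight $u^j$. The nonempty sets with $j\le4$ are:

- a single site ($j=2$);
- two adjacent sites ($j=3$);
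- two nonadjacent sites, a connected triple, or a $2\times2$ square ($j=4$).

Put $c_A=m_A-\rho^2$ if $|A|=2$, and $c_A=m_A$ if $|A|>2$. Expanding the logarithms in (6) gives
$$\mathcal L_R=\log p_+(y_0)+\rho\ell_0-\tfrac12\rho^2\ell_0^2+\sum_Ac_A\ell_A+O(u^5). \tag{16}$$
The sum is over the sets $A\subset B_R\cup\{0\}$ that contain 0 and have at least two elements. In particular, each of the shapes listed below appears once per translation class.

We have $-\frac14\partial_S=u\,\partial/\partial u$. Since $n_s$ has conditional mean $(1-\tanh\beta v_s)/2$, formula (7) can be written
$$-\tfrac14\partial_Um_A=E\Big[n_A\sum_{s\in A}\tfrac14v_s(1+\tanh\beta v_s)\Big].$$
Up to $O(u)$, the summand is 2 if $s$ has no minus neighbour, 1 if it has exactly one, and 0 otherwise. Thus $\partial_U$ and $\partial_S$ do not lower the order of any $m_A$, and (16) can be differentiated with the same error.

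We have $\rho\sim u^2$ and $-\frac14\partial_U\rho\sim2u^2$. The table gives the coefficient of $u^3$ in its first row, and of $u^4$ in the others. All other shapes contribute $O(u^5)$.

| shape of $A$ | classes | $c_A$ | $-\frac14\partial_Sc_A$ | $-\frac14\partial_Uc_A$ | $\lvert A\rvert c_A$ |
|---|---|---|---|---|---|
| adjacent pair | 2 | 1 | 3 | 2 | 2 |
| diagonal pair | 2 | 3 | 12 | 4 | 6 |
| ends of a straight triple | 2 | 1 | 4 | 2 | 2 |
| straight triple | 2 | 1 | 4 | 2 | 3 |
| bent triple | 4 | 2 | 8 | 2 | 6 |
| square | 1 | 1 | 4 | 0 | 4 |

For instance, a diagonal pair occurs as two isolated sites, in two bent triples, and in one square. After subtracting the contribution of $\rho^2$, this gives $1+2+1-1=3$ for $c_A$, and $4+2\cdot2+0-4=4$ for $-\frac14\partial_Uc_A$.

We again work modulo constants. A variation of $p_+$ alone, with score $T$, gives in (16) a one-site term $T_0+O(u^2)$ and other terms $O(u^3)$. A variation of $p_-$ alone changes $\ell$ by an arbitrary $p_+$-centered function $h$; we call $d_h$ the corresponding element of $\mathcal N$.

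For $f=U$, $S$ or $h$, the one-site term of $d_f$ is $O(u^2)$. We cancel it by subtracting a variation of $p_+$ of size $O(u^2)$. What remains is
$$\tilde d_f=\partial_f\sum_Ac_A\ell_A+O(u^5).$$
Hence $\mathcal N$ has a spanning family that converges to the variables
$$T_0\qquad\text{and}\qquad\lim u^{-3}\tilde d_h=\sum_{t\sim0,\ t\prec0}(h_0\ell_t+\ell_0h_t). \tag{17}$$
The local law of $y$ tends to the product law of $p_+$. Under it, the variables (17) are linearly independent when $T$ and $h$ run through bases, because $\ell\ne0$. So $J$ is injective and projections pass to the limit.

For $h=\ell$, we have $\tilde d_\ell=\sum|A|c_A\ell_A+O(u^5)$. Choose $r_U=1+O(u)$ and $r_S=\frac32+O(u)$ so that the adjacent pairs cancel in $\tilde d_f+4r_f\tilde d_\ell$. After division by $-4u^4$, these two variables converge to combinations of the $\ell_A$. On the last five shapes of the table, the coefficients are
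$$(-2,\ 0,\ -1,\ -4,\ -4)\ \text{ for }U,\qquad (3,\ 1,\ -\tfrac12,\ -1,\ -2)\ \text{ for }S.$$
Under the product law, these $\ell_A$ are orthogonal to each other and to (17), and have variance $\chi^{|A|}$. Therefore $d_S\notin\mathcal N$ for small $u$, which proves that the Fisher information is nonsingular. Moreover
$$\frac\varepsilon{16u^8}\longrightarrow-12\chi^2+(1+16)\chi^3+8\chi^4=\chi^2(8\chi^2+17\chi-12).$$
This limit has the sign of $\chi-\chi_c$.

It remains to check the hypotheses of lemma 2. We have $w_1\sim64u^2$. The blocks of $W_1$ for $p_+$ and $p_-$ are $1-\rho$ and $\rho$ times fixed positive definite matrices. The variables $d_U$ and $d_S$ are $O(u^2)$, hence $O(u)$ after normalization. Their projections on $\mathcal N$ have coordinates $O(u^2)$ along $p_+$, and $h=-4\ell+O(u)$ and $h=-6\ell+O(u)$ along $p_-$. Since $\rho/w_1$ converges, we get $b-\frac32a\to0$ in normalized coordinates. $\diamond$

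## 6 Comments.

1) The proof explains the role of the critical point. When the contrast is weak and unknown, only the shape of $C$ carries information on $\beta$. Exact EM tests this shape against $C'$, whereas EMG tests it against $\Delta C$. The function $\Delta C$ has the same limit on both sides of $\beta_c$. The correlation length, however, increases with $\beta$ on one side and decreases on the other. A correction that is right on one side is therefore wrong on the other.

2) At weak contrast, the instability can be removed by discarding terms. In the part of $\mathcal P$ that depends on $\beta$, keep only the sites whose four neighbours agree. Sections 3 and 4.1 remain valid with $U_t$ and $\psi$ multiplied by $\mathbf 1_{|v|=4}$. Now $\psi(2)=0<\psi(4)$, so $\alpha_2<0$ in (14), and the two conclusions of theorem 1 are exchanged. This variant is attracted to the true parameter just below the critical temperature, and has a saddle there just above it.

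3) The instability is slow. By (10), the unstable eigenvalue exceeds 1 by $O(\delta^4)$ in theorem 1 and by $O(u^6)$ in theorem 3. So the inequality observed in the simulations of [19] is false in general for both Gaussian models, but by a margin that two-digit estimates would not show. We do not claim to explain the rapid degeneracies reported there.

4) We conjecture that $\kappa(\beta)$ has the sign of $\beta_c-\beta$ for every $\beta\ne\beta_c$. We have proved this only near $0$, near $\beta_c$ and near infinity. By theorem 1, the remaining question concerns the noiseless correlation function alone.
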